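# Multi-armed bandits on overlapping hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit problems with many arms, similarity is often described by a classification that carries no numerical distances. Slivkins (2011) showed that one tree-shaped classification can be nearly as useful as the metric it implicitly defines. He asked what happens with several hierarchies, or with a directed acyclic graph (DAG). We address both questions.

For arms described by $m$ hierarchies, we give an algorithm whose regret is governed by the smallest cover of the near-optimal arms by intersections of categories. It needs only a bound on the doubling constant, depends on $m$ only through $\log m$, and runs in polynomial time when that constant is fixed. The dimension in its regret bound can be exponentially smaller than that of every single tree assembled from the hierarchies.

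For general DAGs we determine the price of not knowing the metric. Under the quality assumption that suffices for trees, the price is the number of ancestors of an arm, up to logarithmic factors. Hence the theorem for trees does not extend. If quality holds at all nodes and the doubling constant is bounded, the price for $n$ arms is $2^{\Theta(\sqrt{\log n})}$, up to a logarithm of the horizon and of the size of the graph.

## 1 Introduction

A multi-armed bandit algorithm repeatedly chooses an arm and receives a random payoff. Its *regret* is the expected amount it loses relative to the best arm. When the arms are too many to try, low regret requires knowing which arms are similar. If this knowledge is a metric in which expected payoffs are Lipschitz, regret $\tilde O(T^{1-1/(2+d)})$ is achievable, where $d$ is the *zooming dimension* of the instance [12, 7].

Slivkins [16] replaced the metric with a *taxonomy*, a tree whose leaves are the arms. The *width* of a subtree is the range of expected payoffs in it. The widths define a metric, but the algorithm is not told them. He proved that the zooming bound survives if this metric has a small doubling constant, or more generally if random sampling reveals the widths, a property he called *quality*. Adaptation without any such assumption is impossible [14].

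Arms usually have more than one classification. An advertisement has a product type, a region and an audience, and one does not know in advance which of these matter. The concluding section of [16] singles out the problem of selecting among or combining such hierarchies, and asks for an extension of its main theorem to DAGs.

The difficulty is that categories now overlap. In a tree, the best cover of the near-optimal arms by narrow subtrees is found by splitting from the top. With several hierarchies there are exponentially many ways to split, and the best cover need not be a partition.

We measure the price of the implicit metric by a factor $K$ in the regret bound, defined in Section 2. Up to logarithmic factors in the horizon, and for bounded quality and doubling parameters, our results are as follows.

| Structure | Assumption | Price $K$ |
|---|---|---|
| Product of $m$ hierarchies | doubling | $O(\log m)$, in polynomial time |
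| DAG, each arm in at most $F$ nodes | quality at nodes containing an optimal arm | $\tilde\Theta(F)$ |
| DAG with $n$ arms and $V$ nodes | doubling, and quality at all nodes | $2^{\Theta(\sqrt{\log n})}$, up to a factor $\log V$ |

The closest earlier work is by Bull [8], who also combines several trees. His algorithm grows one partition, and its exploration bonus is linear in $m$. His benchmark requires the near-optimal boxes to be disjoint, to lie on separated grids, and to be nested across scales. Our benchmark is an arbitrary cover, although our regularity assumption is not comparable with his quality condition.

Tyagi and Gärtner [18] obtain logarithmic dependence on the number of coordinates when few of them matter and the smoothness is known. Their exponent is the worst-case one for that many relevant coordinates. The adaptive methods of [9, 5] bound simple regret on one fixed tree, and [17] learns one partition for noiseless optimization.

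Our main algorithm maintains a polynomial-size list of boxes such that every near-optimal box lies inside one of them. It plays arms in only a few of these and infers the payoffs in the rest. The name and viewpoint of such *containers* come from combinatorics [3, 15]. Alternating refinement with coarsening is an idea from adaptive finite elements [6].

### 1.1 Preliminaries

The set of arms $X$ is finite and the horizon $T\ge2$ is known. Playing $x$ gives an independent payoff in $[0,1]$ with unknown mean $\mu(x)$. Put
$$\mu^*=\max_x\mu(x),\qquad \Delta(x)=\mu^*-\mu(x),\qquad X_\delta=\{x:\Delta(x)\le\delta\}.$$
Regret is $R(T)=\mathbb E\sum_{t\le T}\Delta(x_t)$.

We identify each node of a DAG with the set of arms below it. Thus the algorithm is given a family $\mathcal V$ of nonempty subsets of $X$, called *nodes*, which includes $X$ and all singletons. It is also given a sampling distribution $\nu$ on $X$ with full support. For a node $v$, let
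$$W(v)=\max_{x,y\in v}|\mu(x)-\mu(y)|,\qquad \bar\Delta(v)=\max_{x\in v}\Delta(x).$$
Neither quantity is revealed. The *doubling constant* $c_{\rm DBL}$ is the least number such that every node $v$ can be covered by that many nodes of width at most $W(v)/2$.

**Definition 1.1** (zooming dimension). Let $N(\delta)$ be the least number of nodes of width at most $\delta/8$ that cover $X_\delta$. The *zooming dimension with multiplier $c$* is the least $d\ge0$ such that $N(\delta)\le c\,\delta^{-d}$ for all $\delta\in(0,1]$.

This is the definition of [16] with nodes in place of subtrees. As in the analysis there, $X_\delta$ includes the optimal arms. Since $X_1=X$,
$$N(\delta')\le c\,\min(\delta,1)^{-d}\quad\text{whenever }\delta'\ge\delta.\tag{1}$$

A *product of hierarchies* is given by $m\ge2$ rooted trees in which every internal node has at least two children. An arm is a choice of one leaf in each tree. The nodes are the *boxes* $B=B_1\times\dots\times B_m$, where $B_j$ is a node of the $j$-th tree. The distribution $\nu$ descends each tree independently, choosing a uniformly random child at each step. A sub-box $u\subseteq B$ is *$\beta$-heavy* in $B$ if $\nu(u)\ge\beta\,\nu(B)$.

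## 2 Statement of results

We say that an algorithm has *price $K$* if, for every multiplier $c$ and the corresponding zooming dimension $d$,
$$R(T)=O\Big((c\,K\log T)^{1/(2+d)}\;T^{1-1/(2+d)}\Big).\tag{2}$$
With $K=1$ this is the form of the guarantee for a known metric [12]. None of our algorithms knows $c$ or $d$.

Our first bound uses the same assumption as [16, Theorem 2.1].

**Theorem 2.1** (Doubling bound). *On a product of $m$ hierarchies, given an upper bound $c'$ on $c_{\rm DBL}$, one can achieve price $K=2^{O(c')}\log m\,\log T$.*

This follows from a result with a weaker assumption, which looks at each box only at the scale of its distance from the optimum.

**Definition 2.2.** Let $\Lambda\ge2$. A product instance is *$\Lambda$-regular* if every box $B$ is covered by at most $\Lambda$ sub-boxes, each $(1/\Lambda)$-heavy in $B$ and of width at most $2^{-10}\bar\Delta(B)$.

**Theorem 2.3** (Main result). *On $\Lambda$-regular products of $m$ hierarchies, algorithm* `ContainerZoom`$(T,\Lambda)$ *has price*
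$$K=O(\Lambda^3\log^2\Lambda\cdot\log m\cdot\log T).$$
*Its expected running time is $(mT)^{O(\Lambda\log\Lambda)}$ times a polynomial in the total size of the $m$ trees.*

The price does not depend on the depths of the trees. Adding hierarchies that do not affect payoffs changes neither $\Lambda$ nor $N(\cdot)$. The theorem also covers instances in which all $m$ hierarchies matter, such as the following.

**Proposition 2.4** (Combining versus selecting). *For all $r\ge5$ and $h\ge1$ there is a $2^{20r}$-regular instance with $2rh$ hierarchies and zooming dimension at most $\log_2r$, with multiplier $2^{6r}$. For any fixed multiplier and all large $h$, every taxonomy whose nodes are boxes has zooming dimension at least $r/2$ on this instance.*

For general DAGs we use the following version of quality.

**Definition 2.5.** A node $v$ has *quality $q$* if there are sets $v^+,v^-\subseteq v$, each of measure at least $q\,\nu(v)$, such that $\mu(x)-\mu(y)\ge W(v)/3$ for all $x\in v^+$ and $y\in v^-$. An instance has *local quality $q$* if this holds for all nodes that contain an optimal arm. It has *uniform quality $q$* if this holds for all nodes.

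Quality $q$ in the sense of [16] implies local quality $q/7$. Indeed, that definition provides two subtrees of $v$, each of relative measure at least $q$, whose mean payoffs differ by at least $W(v)/2$. Payoffs in the better subtree exceed its mean by at most $W(v)/2$. So on at least $1/7$ of that subtree they are at most $W(v)/12$ below its mean. The worse subtree is symmetric.

**Theorem 2.6** (Local quality). *Let $F$ be the largest number of nodes that contain one arm.*

*(a) Given that the local quality is at least $q$, one can achieve price $K=O(Fq^{-1}\log^2T)$.*

*(b) For each $M\ge4$ there is a union of $M$ taxonomies of degree at most 4, with uniform $\nu$ and $F=O(M\log M)$, with the following property. For each $T\ge M$, every algorithm has regret at least $\sqrt{MT}/100$ on some instance with local quality $1/4$, $c_{\rm DBL}\le4$ and $N(\cdot)\le4$. On this instance each taxonomy has quality at least $1/16$ in the sense of [16].*

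**Theorem 2.7** (Uniform quality). *Let $n=1/\min_x\nu(x)\ge2$, so that $n=|X|$ for uniform $\nu$.*

*(a) Given that the uniform quality is at least $q$, one can achieve price*
$$K=(2c_{\rm DBL})^{O(\sqrt{\log n})}\;q^{-1}\log(|\mathcal V|T).$$

*(b) For each odd $k\ge3$ there is a DAG with uniform $\nu$, $n=2^{\Theta(k^2)}$ and $|\mathcal V|\le2n$, with the following property. For each $T\ge4^{k+1}$, every algorithm has regret at least $2^k\sqrt T/100$ on some instance with uniform quality $1/12$, $c_{\rm DBL}\le4$ and $N(\cdot)\le2k+4$.*

**Discussion.** Compare the lower bounds with (2) at $d=0$ and the smallest allowed $T$. They give $K=\tilde\Omega(F)$ and $K=2^{\Omega(\sqrt{\log n})}$, respectively. In particular, the price $({\tt deg}/q)\log|X|$ of [16, Theorem 2.3] is not achievable on DAGs.

On a single tree, local quality is all one needs. With overlapping hierarchies, local and uniform quality lead to very different prices. Selecting among $M$ hierarchies costs a factor of about $M$ under the former. Under the latter, with $q$ and $c_{\rm DBL}$ fixed, the zooming exponent is attained whenever $\log n=o(\log^2T)$ and $\log|\mathcal V|=T^{o(1)}$. This includes catalogs in which only some combinations of categories occur.

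## 3 Main algorithm

To *measure* an arm to accuracy $e$ is to play it $\lceil2e^{-2}\ln T\rceil$ times and take the average. The algorithm uses three further ingredients.

**Nets.** A box $B$ has at most $(m+1)^{\log_2(1/\beta)}/\beta$ sub-boxes that are $\beta$-heavy. Indeed, such a sub-box descends at most $\log_2(1/\beta)$ levels in total, and distinct sub-boxes that descend equally far in every tree are disjoint.

A *net* of $B$ is a set of at most $s$ arms of $B$ that meets every $\Lambda^{-2}$-heavy sub-box. For a suitable $s=O(\Lambda^2\log\Lambda\log m)$, a sample of $s$ arms from $\nu(\cdot\mid B)$ is a net with probability at least $1/2$. This can be checked without playing any arm, so we resample until it holds.

**Fitting.** Procedure `Fit`$(B,e)$ receives a net of $B$ and a payoff estimate for each arm of the net. A $(1/\Lambda)$-heavy sub-box *passes* if the estimates of the net arms in it differ by at most $3e$. By exhaustive search, the procedure finds at most $\Lambda$ passing sub-boxes that cover $B$. We call them *pieces*. Each piece is *labeled* with the midpoint of its smallest and largest estimates. If no such cover exists, the algorithm plays arbitrarily from then on.

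**Grids.** The pieces define a grid on $B$. For each piece $u$ and each tree $j$, *mark* the nodes on the path from $B_j$ to $u_j$, excluding $u_j$. Let $G_j$ consist of $B_j$ and all children of marked nodes of tree $j$.

A box is *aligned* if its $j$-th coordinate is in $G_j$ for every $j$. An aligned box is an *atom* if none of its coordinates is marked. The atoms partition $B$, and every aligned box is a union of atoms. Pieces are aligned, so each atom lies in some piece. The atom inherits the label of one such piece.

`ContainerZoom` keeps lists $\mathcal D_i$ of boxes, called *containers*, starting from $\mathcal D_{-2}=\mathcal D_{-1}=\mathcal D_0=\{X\}$. Phase $i=0,1,2,\dots$ has scale $\delta=2^{-i}$ and five steps.

- **(S1)** Choose a net for each $B\in\mathcal D_i$. Let $P$ be the union of these nets.
- **(S2)** Cover $P$ by members of $\mathcal D_{i-2}$, using greedy set cover.
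- **(S3)** For each selected box $B'$, choose a net, measure its arms to accuracy $\delta/128$, and run `Fit`$(B',\delta/128)$. Estimate each arm of $P$ by the label of a resulting piece that contains it.
- **(S4)** For each $B\in\mathcal D_i$, run `Fit`$(B,\delta/32)$ with these estimates, and form its grid.
- **(S5)** Let $\hat\mu$ be the largest atom label from (S4). Call an atom *good* if its label is at least $\hat\mu-3\delta/4$. Let $\mathcal D_{i+1}$ consist of all aligned boxes, over all grids from (S4), whose atoms are all good.

Arms are played only in (S3).

**Lemma 3.1** (Implementation). *We have $|\mathcal D_i|\le\Lambda^{2\Lambda i}$ for $i\ge0$, and the running time is as stated in Theorem 2.3.*

*Proof.* Let $\sigma_j(u)$ and $\pi_j(u)$ be the sum and the product of the degrees of the nodes that piece $u$ marks in tree $j$. Degrees are at least 2, so $1+\sigma_j(u)\le\pi_j(u)^2$. Also $\prod_j\pi_j(u)=\nu(B)/\nu(u)\le\Lambda$. Hence the number of aligned boxes in one grid is
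$$\prod_j|G_j|\le\prod_j\prod_u\big(1+\sigma_j(u)\big)\le\Lambda^{2\Lambda}.$$
This gives the first claim.

A completed phase $i$ lasts at least $4^i$ rounds. So only $O(\log T)$ phases begin, and all lists have size $T^{O(\Lambda\log\Lambda)}$. A call to `Fit` examines $m^{O(\Lambda\log\Lambda)}$ tuples of sub-boxes. Whether a tuple covers $B$ is checked on its at most $\Lambda^{2\Lambda}$ atoms. The remaining steps take expected time polynomial in these quantities and the input size. ∎

## 4 Analysis: proof of Theorem 2.3

Let ${\tt rad}(t)=\sqrt{2\ln T/t}$. An execution is *clean* if, in every measurement and for every $t$, the average of the first $t$ payoffs is within ${\tt rad}(t)$ of its mean. By Hoeffding's inequality and a union bound, this fails with probability at most $2T^{-2}$. Events of probability $O(1/T)$ contribute $O(1)$ to regret, so we consider only clean executions.

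The following accounting is shared by all three of our algorithms.

**Lemma 4.1.** *Suppose the scale halves from each phase to the next. Suppose a phase of scale $\delta$ lasts at most $Z\delta^{-2}\min(\delta,1)^{-d}$ rounds and has average regret $O(\delta)$ per round. Then the total regret is $O(Z^{1/(2+d)}T^{1-1/(2+d)})$.*

*Proof.* We may assume $Z\le T$. Let $\delta_0=(Z/T)^{1/(2+d)}$. Phases of scale at least $\delta_0$ contribute $O(Z\delta_0^{-1-d})$, and the others contribute $O(\delta_0T)$. ∎

**Lemma 4.2.** *Suppose $e\ge2^{-10}\bar\Delta(B)$ and the estimates given to* `Fit`$(B,e)$ *have error at most $e$. Then the procedure finds a cover, and every arm of a piece has expected payoff within $4e$ of that piece's label.*

*Proof.* The sub-boxes from Definition 2.2 have width at most $e$, so they pass. Hence a cover exists.

Let $u$ be any piece and let $x\in u$. Apply Definition 2.2 to $u$. It gives a box $u'$ with $x\in u'\subseteq u$ that is $\Lambda^{-2}$-heavy in $B$ and has width at most $e$. Some net arm $y$ lies in $u'$. Now $\mu(x)$ is within $e$ of $\mu(y)$, which is within $e$ of the estimate at $y$, which is within $3e/2$ of the label. ∎

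The next lemma is the key step. It shows that the short list $\mathcal D_i$ accounts for every near-optimal box, including those in the unknown best cover.

**Lemma 4.3** (Containers). *For every list $\mathcal D_i$ that is constructed, with $\delta=2^{-i}$:*

- *(a) every member of $\mathcal D_i$ is contained in $X_{2\delta}$;*
- *(b) every box contained in $X_\delta$ is contained in a member of $\mathcal D_i$.*

*Proof.* Both claims hold for $i\le0$. Assume them up to $i$, and consider phase $i$.

Each $B'\in\mathcal D_{i-2}$ has $\bar\Delta(B')\le8\delta$. By Lemma 4.2, the estimates produced in (S3) have error at most $\delta/32$. By Lemma 4.2 again, each atom label in (S4) is within $\delta/8$ of the expected payoff of every arm in the atom. By (b), applied to a singleton, some container holds an optimal arm. Therefore $|\hat\mu-\mu^*|\le\delta/8$.

An arm in a good atom has $\Delta\le\delta/8+3\delta/4+\delta/8=\delta$. This proves (a) for $i+1$.

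For (b), let $w\subseteq X_{\delta/2}$ be a box. By induction, $w\subseteq B$ for some $B\in\mathcal D_i$. In the grid of $B$, let $w_j^+$ be the lowest node of $G_j$ that contains $w_j$, and put $w^+=\prod_jw_j^+$. This is an aligned box containing $w$.

We claim that every atom $a\subseteq w^+$ meets $w$. It suffices to check each coordinate.

- If $w_j^+$ is unmarked, then $a_j=w_j^+\supseteq w_j$.
- If $w_j^+$ is marked, then all its children are in $G_j$. By the choice of $w_j^+$, we get $w_j=w_j^+\supseteq a_j$.

So the label of $a$ is at least $\mu^*-\delta/2-\delta/8\ge\hat\mu-3\delta/4$. All atoms of $w^+$ are good, and $w^+\in\mathcal D_{i+1}$. ∎

**Proof of Theorem 2.3.** Consider phase $i$. By Lemma 4.3(a), $P\subseteq X_{2\delta}$. Take a smallest cover of $X_{2\delta}$ by boxes of width at most $\delta/4$. By (1), it has at most $c\delta^{-d}$ members. Each member lies in $X_{4\delta}$, and hence in a member of $\mathcal D_{i-2}$ by Lemma 4.3(b).

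Greedy set cover is within a factor $1+\ln|P|$ of optimal [10]. So (S2) selects at most $c\delta^{-d}(1+\ln|P|)$ boxes. We may assume $s\le T$, since otherwise (2) is trivial. Then Lemma 3.1 gives $\ln|P|=O(\Lambda\log\Lambda\log T)$.

Each selected box requires at most $s$ measurements of $O(\delta^{-2}\log T)$ rounds each. Every arm played has $\Delta\le8\delta$. Lemma 4.1 now applies with $Z=O(cK\log T)$ and $K=s\,\Lambda\log\Lambda\log T$. ∎

**Proof of Theorem 2.1.** Cover a box $B$ by at most $c'$ boxes of at most half its width. Intersect them with $B$ and remove redundant members. We show that each remaining member $u$ is $2^{1-c'}$-heavy. Bounds of this kind are classical for minimally unsatisfiable formulas [1].

Choose $x\in u$ that lies in no other member. Consider a tree $j$, a node $z\neq u_j$ on the path from $B_j$ to $u_j$, and a child of $z$ off this path. For each such choice, form an arm of $B\setminus u$ by replacing $x_j$ with a leaf below that child.

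A box that contains two of these arms also contains $x$. So these arms lie in distinct members of the cover, none of which is $u$. Hence $\sum_z(\deg z-1)\le c'-1$, and
$$\nu(B)/\nu(u)=\prod_z\deg z\le2^{c'-1}.$$
Apply this ten times in succession, and use $W(B)\le\bar\Delta(B)$. The instance is $2^{10c'}$-regular, so Theorem 2.3 applies. ∎

**Proof of Proposition 2.4.** Each hierarchy is one bit, and the bits form $h$ blocks of length $2r$. A block $y$ is *satisfied* if $g(y)=1$, where
$$g(y)=1-\prod_{a=1}^r(1-y_{2a-1}y_{2a}).$$
Let $\mu(x)=1-2^{-t}$ if block $t$ is the first unsatisfied block of $x$, and let $\mu(x)=1$ if there is none.

If $\bar\Delta(B)=2^{-t}$, all blocks before $t$ are satisfied throughout $B$. Fixing those of blocks $t,\dots,t+9$ that exist leaves width at most $2^{-t-10}$. This proves regularity.

Given $\delta\le1$, let $t\ge1$ be least with $2^{-t}\le\delta$. Then $X_\delta$ is the set where all blocks before $t$ are satisfied. It is a union of at most $r^{t-1}\le\delta^{-\log_2r}$ boxes. Fixing up to three more blocks gives $N(\delta)\le2^{6r}\delta^{-\log_2r}$.

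A smallest cover by nodes of a taxonomy consists of disjoint boxes. For $\delta=2^{-h}$, a box of width at most $\delta/8$ that meets $X_\delta$ lies inside it. So the indicators of the boxes in the cover sum to a product of $h-1$ copies of $g$.

We use the Fourier $\ell_1$ norm, as in [13]. It equals 1 on indicators of boxes, equals $3/2$ on $1-y_1y_2$, and is multiplicative over disjoint sets of variables. The cover therefore has at least $(1.5^r-1)^{h-1}$ members. Finally, $1.5^r-1>2^{r/2}$. ∎

## 5 General DAGs: the upper bounds

### 5.1 Proof of Theorem 2.6(a)

The algorithm picks an uncovered arm and tests every node that contains it, in the manner of the frequency-based approximation for covering problems [4].

It keeps the largest lower confidence bound $\ell$ seen so far, together with the corresponding *incumbent* arm. Initially $\ell=0$ and the incumbent is arbitrary. Phases have scales $\delta=1/2,1/4,\dots$. Let $\ell_0$ be the value of $\ell$ at the start of a phase.

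To *probe* an arm $y$, play it until its average $\hat\mu_t$ satisfies
$${\tt rad}(t)\le\max(\delta,\ \ell_0-\hat\mu_t)/1000.$$
Record the interval $[{\rm lo}(y),{\rm hi}(y)]=\hat\mu_t\pm{\tt rad}(t)$ and update $\ell$. This takes at most $t_\delta=\lceil2\cdot10^6\delta^{-2}\ln T\rceil$ rounds. Then play the incumbent until the probe has lasted exactly $t_\delta$ rounds.

A phase starts with all arms uncovered, and repeats the following until none is left.

1. Pick an uncovered arm $x$ and probe it.
2. For each node $v\ni x$, probe $\lceil2q^{-1}\ln T\rceil$ arms drawn from $\nu(\cdot\mid v)$. Let $\hat W(v)$ be the length of the smallest interval containing all their intervals. Put $U(v)={\rm hi}(x)+3\hat W(v)$.
3. For each such $v$ with $U(v)\le\ell+\delta$, declare all its arms covered.

Here *clean* means that all confidence intervals are valid and that, whenever a node $v$ containing an optimal arm is sampled, the sample meets both $v^+$ and $v^-$. This fails with probability $O(1/T)$.

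*The incumbent is near-optimal.* We claim that $\ell_0\ge\mu^*-2\delta$. This holds in the first phase. A phase ends only after an optimal arm is covered by some node $v$. For this node $W(v)\le3\hat W(v)$, so $\mu^*\le U(v)\le\ell+\delta$. This proves the claim for the next phase.

*Probes are cheap.* If a probe continues to play $y$ after $t$ plays, then $\Delta(y)\le2\delta+1001\,{\tt rad}(t)$. So the first $t$ rounds of a probe cost $O(\delta t+\sqrt{t\log T})$. A completed probe has average regret $O(\delta)$. The one probe that may be cut off by the horizon adds $O(\sqrt{T\log T})$, which (2) absorbs. The stopping rule also implies that the final radius is at most $\max(\delta,\Delta(y))/999$.

*Iterations are few.* Let $\tau_j=2.5\,\delta\,(5/4)^j$, for $j=0,1,\dots$ up to the first $\tau_j\ge1$. For each $j$, fix a cover attaining $N(\tau_j)$. By (1), these covers have $O(c\delta^{-d}\log T)$ members in total.

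Suppose $x$ is picked. Let $\tau$ be the least $\tau_j\ge\Delta(x)$, and let $u\ni x$ belong to the cover of $X_\tau$. All probes of arms in $u$ end with radius at most $(9\tau/8)/999=\tau/888$. Hence
$$U(u)\le{\rm lo}(x)+3\tau/8+14\tau/888\le{\rm lo}(x)+0.4\,\tau.$$
If $\tau=\tau_0$, this is at most $\ell+\delta$. Otherwise $\Delta(x)>0.8\,\tau$, and
$$U(u)\le\mu^*-0.4\,\tau\le\mu^*-\delta\le\ell+\delta.$$
So each iteration covers a member of the fixed covers that was not fully covered before.

An iteration uses $O(Fq^{-1}\log T)$ probes. Lemma 4.1 completes the proof. ∎

### 5.2 Proof of Theorem 2.7(a)

Now we cannot afford to test nodes one at a time. Instead we sample from the arms whose payoffs are still unknown, and infer as many other payoffs as we can. This pattern is familiar from active learning [11]. The new issue is that each step of inference multiplies the error.

Fix $k=\lceil\sqrt{\log_2n}\,\rceil$. Phase $i\ge0$ has accuracy $\eta=2^{-i}$ and scale $\delta=(6k+8)\eta$. It starts with a set $A\supseteq X_\delta$ and a function $f$ on $A$ such that $|f-\mu|\le\eta$. Initially $A=X$ and $f=0$.

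Let $g=\max_Af-f$, so that $|g-\Delta|\le2\eta$ on $A$. For $r=0,\dots,k$, define
$$A_r=\{x\in A:\ g(x)\le\delta-(2+3r)\eta\}.$$
Then $X_{\delta/2}\subseteq A_k\subseteq\dots\subseteq A_0\subseteq X_\delta$. Moreover,
$$\text{a node of width at most }\eta\text{ that meets }A_{r+1}\text{ is contained in }A_r.\tag{3}$$
To see this, let $x\in A_{r+1}$ and $y$ be arms of such a node. Then $\Delta(y)\le g(x)+3\eta\le\delta$, so $y\in A$. Also $g(y)\le g(x)+3\eta$.

Put $\varepsilon=\eta/(2\cdot16^k)$ and $e_r=16^r\varepsilon$. The phase runs *trials* with $L=1,2,4,\dots$. A trial starts with no arm estimated and has steps $r=0,\dots,k-1$. Let $Q_r$ be the set of arms in $A_r$ that have no estimate after $r$ steps. If $Q_r\neq\emptyset$, step $r$ does the following.

1. Draw $\lceil(L/q)\ln(2|\mathcal V|T^2)\rceil$ arms from $\nu(\cdot\mid Q_r)$. Estimate them by measuring to accuracy $\varepsilon$.
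2. Call a node $v$ *eligible* if $v\subseteq A_r$ and $\nu(v)\ge\nu(Q_r)/L$. An eligible node *passes* if it contains an estimated arm and all estimates in it differ by at most $3e_r$.
3. Simultaneously, give each unestimated arm that lies in a passing node one of the estimates already present in that node.

The phase ends with the first trial in which $Q_k=\emptyset$. The next phase takes $A_k$ and the new estimates as its $A$ and $f$.

For an eligible node $v$, each of $v^+$ and $v^-$ either already contains an estimated arm, or is a subset of $Q_r$ of relative measure at least $q/L$. So, except with total probability $1/T$, both sets always contain an estimated arm when $v$ is tested. We include this event in the definition of a clean execution.

*Accuracy.* We show by induction that after $r$ steps all estimates have error at most $e_r$. If $v$ passes in step $r$, then $W(v)/3\le3e_r+2e_r$. So a copied estimate has error at most $W(v)+e_r\le16e_r=e_{r+1}$. The final error is at most $e_k=\eta/2$, as the next phase requires.

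*Progress.* We have $\delta/\varepsilon=2^{O(k)}$. By doubling, $X_\delta$ is covered by $N'\le N(\delta)\,c_{\rm DBL}^{O(k)}$ nodes of width at most $\varepsilon$.

Consider a member of this cover that meets $Q_{r+1}$. By (3), it lies in $A_r$. If it were eligible in step $r$, it would pass and all its arms would be estimated. So its measure is below $\nu(Q_r)/L$. It follows that
$$\nu(Q_{r+1})\le(N'/L)\,\nu(Q_r).$$
Once $L>N'n^{1/k}$, we get $\nu(Q_k)<1/n$, and so $Q_k$ is empty.

The phase therefore makes $O(kN'n^{1/k}q^{-1}\log(|\mathcal V|T))$ measurements. Each takes $2^{O(k)}\delta^{-2}\log T$ rounds and plays an arm of $X_\delta$. Lemma 4.1 gives price
$$K=(2c_{\rm DBL})^{O(k)}\,n^{1/k}\,q^{-1}\log(|\mathcal V|T),$$
and $n^{1/k}\le2^k$. ∎

## 6 Lower bounds

We use the standard change-of-measure argument [2] in the following form. All payoffs in this section are Bernoulli.

**Lemma 6.1.** *Let $4\le J\le T$ and $\gamma=\sqrt{J/T}/25$. Let $\mu_0,\dots,\mu_J$ take values in $[1/4,3/4]$, and let $S_1,\dots,S_J$ be disjoint sets of arms. Suppose that for each $j\ge1$:*

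- *$|\mu_j-\mu_0|\le2\gamma$ on $S_j$, and $|\mu_j-\mu_0|\le3\gamma/\sqrt J$ elsewhere;*
- *under $\mu_j$, every arm outside $S_j$ has $\Delta\ge\gamma/2$.*

*Then every algorithm has regret at least $\sqrt{JT}/100$ under some $\mu_j$ with $j\ge1$.*

*Proof.* Choose $j$ such that the expected number of plays in $S_j$ under $\mu_0$ is at most $T/J$. The divergence between Bernoulli distributions with means $a,b\in[1/4,3/4]$ is at most $\frac{16}3(a-b)^2$. So the laws of the history satisfy
$${\rm KL}(\mathbb P_0\,\|\,\mathbb P_j)\le\tfrac{16}3\cdot13\gamma^2T/J\le1/8.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. Under $\mu_j$, the expected number of plays in $S_j$ is then at most $T/J+T/4\le T/2$. The regret is at least $\gamma T/4$. ∎

**Proof of Theorem 2.6(b).** Take $J=M$ and start with *candidate* arms $x_1,\dots,x_M$. For each $j$, build a balanced binary tree on the candidates other than $x_j$. Attach two new leaves to each of its internal nodes, a *signal* arm and a *neutral* arm. Call the resulting tree $C_j$.

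The root of taxonomy $j$ has four children: the leaf $x_j$, the tree $C_j$, a balanced binary tree on the signal arms outside $C_j$, and a balanced binary tree on the neutral arms outside $C_j$. Thus $F=O(M\log M)$.

Let $\mu_0$ equal $1/2-\gamma$ on signal arms and $1/2$ elsewhere. Let $S_j$ consist of $x_j$ and the signal arms of $C_j$. Put $\mu_j=\mu_0+\gamma\mathbf 1_{S_j}$.

Under $\mu_j$, the four children of the $j$-th root have width 0 and cover $X$. So $N(\cdot)\le4$ and $c_{\rm DBL}\le4$.

The optimal arm is $x_j$. The non-singleton nodes containing it are $X$ and internal nodes of the trees $C_i$ with $i\ne j$. Each has width $2\gamma$. In each, at least a quarter of the arms have payoff $1/2$ and at least a quarter have payoff $1/2-\gamma$. This gives local quality $1/4$.

In every taxonomy, such a node also has two children or grandchildren whose mean payoffs differ by at least $\gamma$. This gives quality $1/16$ in the sense of [16]. Now apply Lemma 6.1. ∎

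**Proof of Theorem 2.7(b).** The construction shows that the growth of errors in Section 5.2 is unavoidable. A hidden deviation doubles at each level while its support shrinks.

Let $I=\mathbb F_2^{2k+2}$ and $M=|I|=4^{k+1}$. The instances are indexed by $j\in I\setminus\{0\}$, so $J=M-1$. Write payoffs as offsets from $1/2$, and let
$$a_l=(-2)^l\gamma/\sqrt M.$$
Then $a_{k+1}=\gamma$. All of $a_0,\dots,a_{l-1}$ lie between $a_l$ and $a_{l+1}$, and $|a_{l+1}-a_l|=2|a_l-a_{l-1}|$.

*Arms.* For $0\le l\le k$, level $Y_l$ is a disjoint union of blocks $O_{l,i}$, $i\in I$, each of size $M^{k-l}$. Thus $|O_{l-1,i}|=|Y_l|$. Each arm $x\in Y_0$ has a tag $z(x)\in I$, and all tags are equally frequent within each block. There are also padding sets $Z_0,\dots,Z_k$ with $|Z_l|=2^l|Y_0|$.

*Nodes.* Besides $X$, the singletons and the sets $Z_l$, the nodes are the following, where $i\in I\setminus\{0\}$:
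$$P_i=\{x\in Y_0\setminus O_{0,i}:\langle z(x),i\rangle=0\},\qquad P_i'=Y_0\setminus P_i,$$
$$V_{l,i}=O_{l-1,i}\cup(Y_l\setminus O_{l,i})\quad(1\le l\le k),$$
$$U_l=\bigcup_{t\le l}(Y_t\cup Z_t)\quad(0\le l<k).$$
Then $n=2^{\Theta(k^2)}$ and $|\mathcal V|\le2n$.

*Payoffs.* The function $\mu_0$ equals $a_l$ on $Y_l$, equals $a_{l+1}$ on $Z_l$ for $l<k$, and equals $-\gamma$ on $Z_k$. To obtain $\mu_j$, change the value on $P_j'$ to $a_1$, and the value on $O_{l,j}$ to $a_{l+1}$ for $1\le l\le k$.

Under $\mu_j$, the single arm of $O_{k,j}$ has value $\gamma$ and all other arms have value at most $\gamma/4$. The change on $Y_0$ is at most $3\gamma/\sqrt M$, and all changes are at most $3\gamma/2$. So Lemma 6.1 applies with $S_j=\bigcup_{l\ge1}O_{l,j}$, and gives the regret bound. It remains to verify the properties of $\mu_j$.

*Covering and doubling.* The nodes $P_j$, $P_j'$, $V_{1,j},\dots,V_{k,j}$, $O_{k,j}$ and $Z_0,\dots,Z_k$ have width 0 and cover $X$. Hence $N(\cdot)\le2k+4$.

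Each level $Y_l$ is covered by two of these nodes. So every $P_i$, $P_i'$ and $V_{l,i}$, as well as $U_0$, is covered by at most four nodes of width 0. Write $U_k=X$. For $1\le l\le k$, the node $U_l$ is covered by three nodes of width 0 together with $U_{l-1}$, whose width is at most $W(U_l)/2$. Thus $c_{\rm DBL}\le4$.

*Quality.* Nodes of width 0 have quality 1. The other nodes are as follows, where $i\ne j$.

- The nodes $P_i$ and $P_i'$ take only the values $a_0$ and $a_1$. Each value is taken on at least a quarter of the node, because $i$ and $j$ are linearly independent.
- The node $V_{l,i}$ has width $2|a_l-a_{l-1}|$. It takes the value $a_{l-1}$ on at least half of $O_{l-1,i}$, and the value $a_l$ on all but two blocks of $Y_l$. Each of these sets is at least a quarter of the node.
- For $l<k$, the node $U_l$ has width $|a_{l+1}-a_l|$. These two values are taken on $Z_l$ and on $Z_{l-1}$ (on $P_j$ if $l=0$). Each of these sets is at least a sixth of the node.
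- The node $X$ has width $2\gamma$. It takes the value $-\gamma$ on $Z_k$ and $\gamma/4$ on $Z_{k-2}$. Each of these sets is at least a twelfth of $X$. ∎

Finally, it would not suffice in Theorem 2.1 to assume that *some* taxonomy of boxes is well behaved.

**Proposition 6.2.** *Let $h\ge2$ and $T=8^h$. On the product of two binary trees of depth $h$, every algorithm has regret at least $T^{2/3}/100$ on some instance that admits a taxonomy of boxes with doubling constant $O(1)$ and $N(\cdot)=O(h)$.*

*Proof.* The arms are pairs $(x,y)$ of $h$-bit strings. Let $\mu_0(x,y)=1/2-2^{-t}/25$ if the first 1 of $x$ is in position $t$, and let $\mu_0(0,y)=1/2$. For each string $b$, define an instance by adding $\gamma=2^{-h}/25$ at $(0,b)$. Lemma 6.1 with $J=2^h$ gives the regret bound.

For instance $b$, take the taxonomy that splits $x$ and $y$ alternately along the path to $(0,b)$, and finishes splitting $x$ before $y$ elsewhere. Each node of positive width fixes exactly the first $t$ bits of $x$, all to zero, for some $t$, and has width $\Theta(2^{-t})$. For each $t$ there are $O(h)$ maximal nodes that fix the first $t$ bits to zero, and $t$ increases at least once in every two levels. The doubling and covering bounds follow. ∎

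## 7 Conclusions

Under a doubling assumption, any number of hierarchies can be combined at logarithmic cost and in polynomial time. The resulting guarantee can be far stronger than the zooming bound of any one tree. On general DAGs, the price of an implicit metric depends on which nodes reveal their widths to sampling. It is linear in the number of ancestors if only those containing an optimal arm do. With bounded doubling, it is subpolynomial in the number of arms, but superpolylogarithmic, if all nodes do.

Two questions remain open. First, for products we obtain price logarithmic in $m$ from regularity, and we do not know whether local quality alone permits a price polynomial in $m$. Theorem 2.6 gives only $\tilde O((H+1)^m/q)$ for trees of height $H$. Second, the degree of our running-time polynomial grows with $\Lambda$, and it would be useful to make it an absolute constant.
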